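# THE NUMBER OF STATE AND ADJOINT SOLVES NEEDED FOR NONCONVEX OPTIMAL CONTROL PROBLEMS WITH A CONTINUUM STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The barrier method of centers of Polak, Yang and Mayne treats a continuum of constraints with one adjoint solve per gradient. We ask how many solves any method needs to raise their optimality function to $-\varepsilon^2$. A solve returns only function values, directional derivatives and one weighted gradient, and bounds must be independent of the state and control dimensions. For nonconvex problems with Lipschitz first derivatives and a fixed number of end-point constraints, $O(\varepsilon^{-2})$ solves suffice. We show that one state constraint raises the deterministic complexity to $\varepsilon^{-9/4}$, up to logarithmic factors, and forces randomized methods to use $\Omega(\varepsilon^{-15/7})$ solves. If the state constraint functions also have uniformly Lipschitz second derivatives, then $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ solves suffice.

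## 1. Introduction

State constraints are widely held to be harder than end-point constraints. Polak, Yang and Mayne [Pol.1] narrowed the practical gap by absorbing them into an integral barrier, whose gradient costs a single adjoint solve. They proved that accumulation points of their algorithm are zeros of an optimality function $\theta\le0$, but gave no rate. One may hope that a better barrier or inner solver would close the gap altogether. We show that, for data as smooth as theirs, this is impossible with bounds independent of the dimension.

To place this result, we review what is known, in order of increasing difficulty. Without constraints, a gradient of norm $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ evaluations [Car.1]; see [Ham.1] for convex constraint sets. With a fixed number of end-point constraints, all gradients can be computed at every iteration. Methods of centers of the type in [Pir.1, Pol.2] then reach $\theta\ge-\varepsilon^2$ in $O(\varepsilon^{-2})$ solves.

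With many constraints, the Jacobian is available only through products. For composite problems, [Dru.1] uses about $\varepsilon^{-3}$ of them. A single search direction problem is a matrix game between a ball and a simplex. The results closest to ours show that such a game costs $\varepsilon^{-2/3}$ products, up to logarithms [Kar.1, Kor.1]; randomized lower bounds are in [Wu.1]. These lower bounds cannot be added over the iterations, because successive Jacobians are close and their rows vary continuously with time. The lower bounds in [Li.1, Pan.1] concern general nonconvex-concave functions and do not provide state constraints. We know of no earlier lower bound above $\varepsilon^{-2}$ for a state constraint.

We prove the following bounds, under Assumption 2.1 and for the queries of Definition 2.1.

| Setting | Number of queries | Theorem |
|---|---|---|
| One state constraint, deterministic | $\Omega(\varepsilon^{-9/4}\log^{-1/4}(1/\varepsilon))$ | 4.1 |
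| One state constraint, randomized | $\Omega(\varepsilon^{-15/7})$ | 4.1 |
| Fixed number of constraints | $O(\varepsilon^{-9/4}\log(1/\varepsilon))$ | 5.1 |
| The same, with Lipschitz Hessians of the state constraint functions | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ | 6.1 |

Section 2 defines the model. Section 3 reduces the lower bounds to a game, which is analyzed in Section 4. Sections 5 and 6 give the upper bounds.

## 2. A Model of Computation

We consider the problem of [Pol.1],

$$\mathbf P:\quad \min\{f^0(u)\mid \phi^j(u,t)\le0,\ t\in[0,1],\ j=1,\dots,q,\ u\in G\},\tag{2.1}$$

where $G\triangleq\{u\in L_2[0,1]\mid u(t)\in U\}$, and $x^u$ solves $\dot x=h(x,u)$, $x(0)=0$. The cost is $f^0(u)=g^0(x^u(1))$, which we also denote by $\phi^0(u,t)$. For a *state constraint*, $\phi^j(u,t)=g^j(x^u(t))$. For an *end-point constraint*, $\phi^j(u,t)=g^j(x^u(1))$. Unmarked norms are Euclidean, $L_2$ or operator norms.

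The following is a quantitative form of Assumption 2.1 in [Pol.1].

**Assumption 2.1.**

(i) $U\subset\mathbb R^{n_u}$ is compact and convex, and $0\in U$.

(ii) On $\mathbb R^{n_x}\times U$, $h$ and $Dh$ are bounded by $L$, and $Dh$ is $L$-Lipschitz.

(iii) For all $j$, $|g^j(0)|\le L$, $\|\nabla g^j(0)\|\le L$, and $\nabla g^j$ is $L$-Lipschitz. □

Let $\psi(u)\triangleq\max_{j\ge1,\,t}\phi^j(u,t)$, and let

$$\Theta(u,s)\triangleq\max_{j\ge1,\,t}\{-2\psi(u)_++\langle\nabla f^0(u),s\rangle,\ \ \phi^j(u,t)-\psi(u)_++\langle\nabla\phi^j(u,t),s\rangle\}.\tag{2.2}$$

The function $\Theta(u,\cdot)$ is convex and vanishes at $0$. The optimality function of [Pol.1] is

$$\theta(u)\triangleq\min_{s\in G-u}\{\Theta(u,s)+\tfrac12\|s\|^2\}.\tag{2.3}$$

We call $u\in G$ *$\varepsilon$-stationary* if $\theta(u)\ge-\varepsilon^2$.

**Definition 2.1.** A *query* consists of $u\in G$, $s\in L_2$, and finite signed measures $\mu^0,\dots,\mu^q$ on $[0,1]$. Its answer consists of the functions $\phi^j(u,\cdot)$ and $\langle\nabla\phi^j(u,\cdot),s\rangle$ for all $j$, together with

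$$\sum_{j=0}^q\int\nabla\phi^j(u,t)\,\mu^j(dt).$$

A *method* knows $U$, $L$, $\varepsilon$ and the types of the constraints. It makes adaptive queries and outputs a control in $G$. All other computation is free. □

Thus a query is one state solve, one linearized solve and one adjoint solve. The costate trajectory is not returned. The value and gradient of any differentiable integral barrier or penalty cost two queries, as does a product with its Gauss-Newton operator. Hence the model covers Algorithm 3.1 of [Pol.1], with any parameters and any inner method built from these operations on $G$.

## 3. A Family of Hard Problems

Our problems force a method to win the following game many times.

**Definition 3.1.** A *system* consists of a linear map $E$ from a Euclidean space $Z$ to $\mathbb R^n$, and orthonormal vectors $a_1,v_1,\dots,a_K,v_K\in Z$. It is *$R$-admissible* if the rows of $E$ have norm at most $R$ and, for each $b$,

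$$|\langle a_b-v_b,z\rangle|\le10^{-3}\|Ez\|_\infty+10^{-2}\|z\|\quad\text{for all }z\in Z,\tag{3.1a}$$

$$\|\bar z_b-a_b-v_b\|\le10^{-2}\quad\text{for some }\bar z_b\in\ker E.\tag{3.1b}$$

In the *game*, a player is told $a_1$. A *move* is a request for a product $Ez$, a request for a product $E^T\mu$, or a *guess* $z$. A guess is aimed at the first $v_b$ not yet released, and it succeeds if $\langle v_b,z\rangle>\|z\|/20$. In that case $v_b$ is *released*: the player is told $v_b$ and, if $b<K$, also $a_{b+1}$. The player *wins* when $v_K$ is released. □

In this section $B$ is a sufficiently large absolute constant, and $C$ denotes absolute constants independent of $B$. We put $\delta\triangleq540\varepsilon$ and suppose that

$$R\ge1,\qquad K\ge BR,\qquad n\ge B,\qquad nK\delta\le1.\tag{3.2}$$

Let $P\triangleq\lfloor1/(BK\delta^2)\rfloor$ and $T\triangleq3KP$. Then $K\delta\le1/B$, $P\ge1$ and $T\le3/(B\delta^2)$.

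Take $P$ systems, with maps $E_1,\dots,E_P$. Divide $\{1,\dots,T\}$ into $P$ *stages* of $3K$ consecutive indices. The middle $K$ indices of stage $r$ are called *locked*. They receive, in order, the pairs $(a_b,v_b)$ of system $r$, regarded as vectors in the $r$-th factor of $Z^P$.

The variables are $w\in\mathbb R^D$, $z=(z_1,\dots,z_P)\in Z^P$ and $y\in\mathbb R^P$. Given orthonormal $o_1,\dots,o_T\in\mathbb R^D$, write $w_b\triangleq\langle o_b,w\rangle$, $w_0\triangleq1$ and $w_{T+1}\triangleq0$.

Fix three $C^\infty$ functions with compactly supported derivatives:

- $\Psi=0$ on $(-\infty,\frac1{20}]$, $\Psi=1$ on $[\frac1{10},\infty)$, and $0\le\Psi'\le40$.
- $0\le\Phi\le4$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-1,1]$.
- $0\le\chi\le1$, $\chi=1$ on $(-\infty,\frac14]$, and $\chi=0$ on $[\frac12,\infty)$.

Let $\hat z\triangleq z/\sqrt{1+\|z\|^2}$. For locked $b$, put $\alpha_b\triangleq\Phi(\langle a_b,z\rangle)$ and $\zeta_b\triangleq\Psi(\langle v_b,\hat z\rangle)$. For other $b$, put $\alpha_b\triangleq0$ and $\zeta_b\triangleq1$. Let $\gamma_b\triangleq\Psi(w_{b-1})(1-\Psi(w_b))$. Let $Y_r$ be the sum of $\Psi(w_b)$ over the first $K$ indices of stage $r$, minus the sum over its last $K$ indices. Define

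$$\begin{aligned}f\triangleq{}&\tfrac12\|w\|^2+\tfrac12\|z\|^2+\sum_{r}\sqrt{K^2+(y_r-Y_r)^2}\\&-600\sum_b\Phi(w_b)[\Psi(2w_b)+\Psi(w_{b+1})]-\sum_b\gamma_b[\alpha_b+2\Phi(w_b)\zeta_b],\end{aligned}\tag{3.3a}$$

$$c\triangleq\chi(\|z\|/K)\sum_r\chi(\|y-Ke_r\|/K)\,E_rz_r\in\mathbb R^n.\tag{3.3b}$$

The terms in (3.3b) have disjoint supports.

The $w_b$ switch on one after another, as in the chain of [Car.1]. Slowing a chain by inserted subproblems goes back at least to [Li.1]. Here a locked $w_b$ waits until $z$ is correlated with $v_b$. The cost pulls only along $a_b$, and the constraint converts this pull into motion along $v_b$. The outer thirds of a stage carry $y$ to $Ke_r$ and back. This switches $E_r$ on and off slowly enough to keep second derivatives bounded.

We now define the control problem. Its state is $(\tau,\sigma,X)$, with $X/\delta=(w,z,y)$. The set $U$ is the product of $[-1,1]$ and the unit balls of the three spaces. We choose the following smooth functions:

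- A fixed $\beta\ge0$, supported in $[0,\frac13]$, with integral $1$.
- A fixed $\kappa\ge0$, equal to $1$ for $\tau\le\frac13$ and to $0$ for $\tau\ge\frac23$.
- Functions $\omega_1,\dots,\omega_n$ with disjoint supports in $[\frac23,1]$ and range $[-1,1]$, satisfying $|\omega_i'|\le Cn$ and $|\omega_i''|\le Cn^2$.

The dynamics, the cost and the single state constraint are given by

$$\dot\tau=1,\qquad(\dot\sigma,\dot X)=\beta(\tau)u,\tag{3.4a}$$

$$g^0\triangleq\sigma+\delta^2[f(X/\delta)-f(0)],\qquad g^1\triangleq\delta^2\sum_i\omega_i(\tau)c_i(X/\delta)-\sigma-2\kappa(\tau).\tag{3.4b}$$

For $t\ge\frac13$, $(\sigma,X)$ equals $\bar u\triangleq\int\beta u\,dt\in U$. By the values of $\sigma,w,z,y$ at a control we mean these final values. For $t\le\frac13$, $\phi^1(\cdot,t)$ is affine and is at most $-1$ on $G$.

**Lemma 3.1.** Suppose that the systems are $R$-admissible. Then (3.4) satisfies Assumption 2.1 with an absolute constant $L=L_0$, and $u=0$ is feasible. Moreover, every feasible control is a limit of strictly feasible ones, and $\theta(u)<0$ whenever $\psi(u)>0$.

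**Proof.** We first show that $\|\nabla^2f\|\le C$. The square roots involve disjoint sets of coordinates. The Hessian of the $r$-th has norm at most
$$K^{-1}\|\nabla(y_r-Y_r)\|^2+\|\nabla^2Y_r\|\le C.$$
Since $\|\hat z\|<1$, all but at most 400 locked $\zeta_b$ vanish near a given point, and $\hat z$ has bounded first and second derivatives. Every other term in the sums over $b$ is a function, with bounded derivatives, of at most three of the orthonormal coordinates $w_b$, $\langle a_b,z\rangle$. Each coordinate occurs in boundedly many such terms. This proves the claim. Also, $\|\nabla f(0)\|=2$.

Next, $|c_i|\le RK$, $\|\nabla c_i\|\le CR$ and $\|\nabla^2c_i\|\le CR/K$. Hence
$$\|\nabla^2g^1\|\le C(1+nK\delta)^2\le C.$$
The remaining bounds, and the feasibility of $0$, are immediate. Finally,

$$\psi(u)_+=(\delta^2\|c\|_\infty-\sigma)_+,\qquad\delta^2\|c\|_\infty\le\tfrac14.\tag{3.5}$$

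If $\psi(u)\ge0$, then $\sigma\le\frac14$. Moving the first component of $u$ toward $1$ therefore lowers $\phi^1(u,t)$ at rate at least $\frac34$, for all $t\ge\frac13$. This gives the last two assertions. □

Thus these problems satisfy the constraint qualification, Assumption 3.1, of [Pol.1].

**Lemma 3.2.** If the systems are $R$-admissible and $u$ is $\varepsilon$-stationary, then $w_T\ge\frac1{20}$.

**Proof.** Suppose that $w_T<\frac1{20}$.

*(i) Multipliers.* For a constant $u'\in U$, the direction $s=\varepsilon(u'-u)$ has norm at most $4\varepsilon$. Hence $\Theta(u,s)\ge-9\varepsilon^2$. This direction changes $\bar u$ by $\varepsilon(u'-\bar u)$.

Times $t\le\frac13$ contribute at most $-1$ to (2.2). Later times contribute no more than the $2n$ constraints $\pm\delta^2c_i-\sigma\le0$ would. Index the cost by $0$ and these constraints by $(i,\pm)$. Their offsets in (2.2) are $-\nu_k$, where
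$$\nu_0=2\psi(u)_+\ge0,\qquad\nu_{i,\pm}=\psi(u)_++\sigma\mp\delta^2c_i\ge\delta^2(\|c\|_\infty\mp c_i)\ge0.$$
By the minimax theorem there is a probability vector $\pi$ such that, with $g$ the $\pi$-average of the gradients with respect to $\bar u$,

$$\sum_k\pi_k\nu_k\le9\varepsilon^2,\qquad\max_{u'\in U}\langle g,\bar u-u'\rangle\le9\varepsilon.\tag{3.6}$$

The maximum is a sum of four nonnegative terms, one for each factor of $U$. The first is $g_\sigma\sigma+|g_\sigma|$, where $g_\sigma=2\pi_0-1$.

If $\sigma\ge\frac12$, then all $\nu_{i,\pm}\ge\frac14$, so that $g_\sigma\ge\frac12$. If $\sigma\le-\frac12$, then $\nu_0\ge1$, so that $g_\sigma\le-\frac12$. Both cases contradict (3.6). Hence $|\sigma|<\frac12$, $|g_\sigma|\le18\varepsilon$ and $\pi_0\in[\frac13,\frac23]$.

Put $\mu_i\triangleq(\pi_{i,+}-\pi_{i,-})/\pi_0$ and $\mathcal L\triangleq f+\langle\mu,c\rangle$. Then (3.6) yields

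$$\|\mu\|_1\le2,\qquad\langle\mu,c\rangle\ge\tfrac12\|c\|_\infty-1.\tag{3.7}$$

It also yields $\delta\langle\nabla_x\mathcal L,x\rangle+\|\nabla_x\mathcal L\|\le27\varepsilon/\delta=\frac1{20}$ for $x=w,z,y$. Therefore

$$\|\nabla_x\mathcal L\|\le\tfrac1{10}\quad\text{if }\|x\|\le\tfrac1{2\delta}\text{ or }\langle\nabla_x\mathcal L,x\rangle\ge0.\tag{3.8}$$

*(ii) The variable $w$.* Since $\|\nabla_w\mathcal L-w\|\le C\sqrt T\le1/(2\delta)$, (3.8) applies to $w$. Differentiating (3.3a) and dropping nonpositive terms, we obtain

$$-\tfrac1{10}\le w_b+13\Psi'(w_b)-\Phi'(w_b)[600\Psi(2w_b)+600\Psi(w_{b+1})+2\gamma_b\zeta_b].$$

This excludes $w_b\in[\frac1{20},\frac1{10}]$. If $w_b<\frac1{20}$, it shows that $w_b\ge-\frac1{10}$ and that the bracket is at most $\frac3{20}$. In particular, $w_{b+1}<\frac1{20}$ as well.

From now on let $b$ be the first index with $w_b<\frac1{20}$. Then $\gamma_b=1$, all other $\gamma$'s vanish, and $\zeta_b<1$. Hence $b$ is locked, in some stage $r$, and

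$$Y=Ke_r,\qquad\langle v_b,\hat z\rangle<\tfrac1{10}.\tag{3.9}$$

*(iii) The variable $z$.* We now have $\|\nabla_z\mathcal L-z\|\le CR\le1/(2\delta)$. Hence (3.8) applies, and $\|z\|\le CR<K/4$. Thus $c$ is linear in $z$ near our point. Taking the scalar product of $\nabla_z\mathcal L$ with $z$, and using (3.7) and $t\Psi'(t)\le4$, we get

$$\|z\|^2+\tfrac12\|c\|_\infty\le1+1.1\|z\|+\frac{32}{1+\|z\|^2}.$$

It follows that $\|z\|\le3$ and $\|c\|_\infty\le70$.

*(iv) The variable $y$.* With $\Delta\triangleq y-Ke_r$,
$$\langle\nabla_yf,\Delta\rangle\ge\frac{\|\Delta\|^2}{\sqrt{K^2+\|\Delta\|^2}},\qquad\langle\nabla_yf,Ke_r\rangle\ge-K.$$
If $\|y\|\ge3K$, then $c$ vanishes nearby, and these inequalities give $\langle\nabla_y\mathcal L,y\rangle\ge0$. Since $3K\le1/(2\delta)$, (3.8) applies in every case. By (iii), $\|\nabla_y\langle\mu,c\rangle\|\le CR/K\le0.01$. Hence $\|\nabla_yf\|\le0.11$, which forces $\|\Delta\|\le K/4$. Thus $c=E_rz_r$.

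*(v) A descent direction.* By (3.9) and (iii), $\langle v_b,z\rangle<0.32$. By (3.1a), $\xi\triangleq\langle a_b,z\rangle<0.42$. Along $\bar z_b$, the function $c$ is constant. The derivative of $\zeta_b$ along $\bar z_b$ is nonnegative, because where $\Psi'(\langle v_b,\hat z\rangle)\ne0$ it has the sign of
$$\langle v_b,\bar z_b\rangle(1+\|z\|^2)-\langle v_b,z\rangle\langle z,\bar z_b\rangle\ge0.99(1+\|z\|^2)-0.48\|z\|>0.$$
Therefore
$$\langle\nabla_z\mathcal L,\bar z_b\rangle\le\xi+0.35-0.99\,\Phi'(\xi)\le-0.22,$$
whether $\xi\ge-1$ or $\xi<-1$. Since $\|\bar z_b\|\le1.5$, this contradicts (3.8). □

**Proposition 3.1.** Suppose that (3.2) holds, that $m\ge1$, and that a method makes at most $Q\le PKm/80$ queries.

(a) Suppose that an adversary can answer all moves, consistently with some $R$-admissible system, so that no player wins within $Km/2$ moves. If the method is deterministic, then its output is not $\varepsilon$-stationary for some problem (3.4) with $R$-admissible systems.

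(b) Suppose that a random system is $R$-admissible with probability at least $1-1/(40P)$, and that every player wins within $Km/2$ moves with probability at most $\frac1{10}$. Then, for some such problem, the output is $\varepsilon$-stationary with probability less than $\frac14$, even if the method is randomized.

**Proof.** Draw $o_1,\dots,o_T$ as a uniformly random orthonormal family. We simulate the answers by playing $P$ separate games, with independent systems in case (b).

Keep a counter $b$, initially $0$. When a query arrives and $b<T$, we update the counter as follows. If $b+1$ is not locked, increase $b$. If $b+1$ is locked, in stage $r$, submit $z_r$ as a guess in game $r$, and increase $b$ if the guess succeeds.

Now answer the query from (3.3) and (3.4), replacing $w_j$ and the locked $\zeta_j$ by $0$ for all $j$ above the counter. This version of $f$ involves only those $a_j,v_j$ which the games have disclosed. At most one term of (3.3b) is present near the query point. It requires two products with its map, for the value and the directional derivative, and one with the transpose, applied to $(\int\omega_i\,d\mu^1)_i$. Thus a query costs at most four moves.

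Call the run *regular* if, at every query and at the output, $|w_j|<\frac1{40}$ for all $j$ above the value of the counter on arrival. In a regular run, inspection of (3.3a) shows that the replacements do not change $f$ near the query point. For a failed guess we use the fact that $\langle v_{b+1},\hat z\rangle<\frac1{20}$. Hence all the answers are correct.

While the counter equals $b$, the simulation has used only $o_1,\dots,o_b$. Also, $\|w\|\le1/\delta$. By Chebyshev's inequality, the run is irregular with probability at most $1600(Q+1)T\delta^{-2}/(D-T)$. Choose $D$ so that this is at most $\frac1{40}$. By Lemma 3.2, a regular run with admissible systems and an $\varepsilon$-stationary output has counter $T$, and so has won every game.

In case (a), fix $o_1,\dots,o_T$ giving a regular run. Winning all the games takes more than $PKm/2>4Q$ moves, so the method fails.

In case (b), some game receives at most $4Q/P\le Km/20$ moves in expectation. By Markov's inequality and the hypothesis, it is won with probability at most $\frac15$. Conditionally on all systems being admissible, the method therefore succeeds with probability at most $(\frac15+\frac1{40})/\frac{39}{40}<\frac14$. □

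## 4. Two Hard Games

A product with $E$ acts on all $K$ pairs at once, so we must keep the player from working on them in parallel. We must also keep $n$ small, because of (3.2). In this section $C$ and $c$ are positive absolute constants.

Against a deterministic player we use a resisting oracle for two-sided products, as in [Nem.1, Kor.1]. The additional ingredient is the next lemma. Its selection of coordinates by determinants is related to that in [Woo.1].

**Lemma 4.1.** Let $n>3N(1+\log_2n)$. Suppose that at most $N$ vectors $\mu\in\mathbb R^n$ are presented, and that vectors $p_1,\dots,p_N\in\mathbb R^n$ are requested, in any interleaved order. Then each $p_l$ can be chosen orthogonal to all the $\mu$ presented before it, in such a way that $[p_1\cdots p_N]$ has rows of norm at most $\sqrt2$ and contains every row of the $N\times N$ identity matrix.

**Proof.** Call an index $i$ *closed* once the chosen vectors satisfy $\sum_lp_l(i)^2\ge1$. Let $W$ be spanned by the $\mu$ presented so far and by the $e_i$ with $i$ closed. We maintain a growing index set $I$ such that

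$$\|w\|_\infty\le\|w_I\|\ \text{ for all }w\in W,\qquad|I|\le(1+\log_2n)\dim W.\tag{4.1}$$

To do so, let the columns of $M$ be an orthonormal basis of $W$, and put $\Delta\triangleq\det(M_I^TM_I)\le1$. Initially $\Delta=1$.

When $W$ gains a dimension, choose the new generator $w$ with $w_I$ orthogonal to the columns of $M_I$. Add to $I$ an index $j$ maximizing $|w_j|$. The Gram determinant of $[M\ w]$ is at most $nw_j^2$, and that of its rows in $I\cup\{j\}$ is at least $\Delta w_j^2$. Hence $\Delta$ falls by a factor of at most $n$.

Next, as long as some $w\in W$ and some $j$ satisfy $|w_j|>\|w_I\|$, add $j$ to $I$. By the matrix determinant lemma, this at least doubles $\Delta$. Since $\Delta\le1$, (4.1) follows.

When a vector is requested, pick $j\notin I$. By (4.1), there is a vector $d$, supported on $I$, with $\|d\|\le1$ and $\langle d,w\rangle=w_j$ on $W$. Return $p=e_j-d$, which is orthogonal to $W$. Since $\|p\|^2\le2$, at most $2N$ indices are ever closed. Thus $\dim W\le3N$, and an index $j\notin I$ always exists.

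All entries have magnitude at most $1$, and new vectors vanish on closed indices. This bounds the row norms. The index $j$ closes at once, so later vectors vanish at $j$. Closed indices belong to $I$, by (4.1), so earlier vectors are supported on $I$ and also vanish at $j$. □

**Lemma 4.2.** For all positive integers $K,m$, the adversary required in Proposition 3.1(a) exists with $R=Cm^{3/2}$ and $n=\lceil CKm\log(2Km)\rceil$.

**Proof.** Let $\ell\triangleq400m$, and let $Z$ have sufficiently large dimension. We choose orthonormal vectors in the order
$$a_1,e_{1,1},\dots,e_{1,\ell},\ a_2,e_{2,1},\dots,e_{K,\ell}.$$
With $e_{b,0}\triangleq a_b/\sqrt\ell$, and with vectors $p_{b,l}$ from Lemma 4.1 for $N=K\ell$, set

$$v_b\triangleq\ell^{-1/2}\sum_{l=1}^\ell e_{b,l},\qquad E\triangleq10^3\ell^{3/2}\sum_{b=1}^K\sum_{l=1}^\ell p_{b,l}(e_{b,l-1}-e_{b,l})^T.$$

The rows of $E$ have norm at most $Cm^{3/2}$, and $E(a_b+v_b)=0$. The identity rows give
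$$|\langle a_b-v_b,z\rangle|\le\ell^{3/2}\max_l|\langle e_{b,l-1}-e_{b,l},z\rangle|\le10^{-3}\|Ez\|_\infty.$$
Thus the system is admissible.

To *fix* $e_{b,l}$ means to choose it orthogonal to all previously fixed vectors and to all $z$ submitted so far and, if $l<\ell$, to request $p_{b,l+1}$. The adversary begins by fixing $e_{1,0}$. It divides the first $Km$ moves into $K$ groups of $m$. On receiving the $l$-th move of group $b$, it fixes $e_{b,l}$. After that group, it fixes the remaining $e_{b,l}$ and, if $b<K$, also $e_{b+1,0}$. If play stops early, it fixes whatever remains.

A term of $E$ contributes to a requested product only if its $e_{b,l-1}$ was fixed before the move. Such a term is completely fixed when the answer is due, so the answers are consistent.

A guess made in group $b$ or earlier is orthogonal to all but at most $m$ of the $e_{b,l}$. Hence $\langle v_b,z\rangle\le\sqrt{m/\ell}\,\|z\|=\|z\|/20$, and the guess cannot release $v_b$. Later guesses at $v_b$ are answered truthfully. In particular, $v_K$ is not released in the first $Km$ moves. □

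Against a randomized player we use Gaussian matrices. We need the following standard fact, obtained by induction from rotational invariance (compare [Bra.1, Sim.1]). Suppose that a standard Gaussian matrix is multiplied adaptively on the right by vectors spanning $S$, and on the left by vectors spanning $W$. Then, given the answers, its block from $S^\perp$ to $W^\perp$ is standard Gaussian. We write $\Pi_S$ for the orthogonal projection onto $S$.

**Lemma 4.3.** Let $H'$ be a standard Gaussian $(d'-k')\times d'$ matrix, probed as above, with $H'^TW\subset S$ and $e\triangleq\dim S^\perp>k'+2$. Let $\Pi$ be the projection onto $\Pi_{S^\perp}\ker H'$. Let $g$ be either a nonzero vector in $S^\perp$ determined by the answers, or $\Pi_{S^\perp}H'^Ty$ for a vector $y\notin W$ determined by the answers. Then, given the answers,

$$\mathbb E\log\frac{\|g\|^2}{\|g-\Pi g\|^2}\le\frac{k'}{e-k'-2}.\tag{4.2}$$

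**Proof.** Let $A:S^\perp\to W^\perp$ be the Gaussian block. Split $W^\perp$ into $W_1\triangleq H'S\cap W^\perp$ and its orthogonal complement $W_2$. Since $H'$ maps $S^\perp$ into $W^\perp$,
$$\Pi_{S^\perp}\ker H'=\{x\in S^\perp\mid Ax\in W_1\}=\ker(\Pi_{W_2}A).$$
This subspace is uniformly distributed in $S^\perp$, and its dimension is almost surely a constant $k''\le k'$. The logarithm in (4.2) is at most $\|\Pi g\|^2/\|g-\Pi g\|^2$. In the first case, this is a ratio of independent chi-square variables, with mean $k''/(e-k''-2)$.

In the second case, we may take $y=y_1+y_2$ to be a unit vector with $y_i\in W_i$. Condition on $\Pi_{W_2}A$. Then $A^Ty_2$ is fixed and is annihilated by $\Pi$, while $A^Ty_1$ is Gaussian with covariance $\|y_1\|^2I$. Hence the numerator and denominator are conditionally independent, and the numerator has mean at most $k''$.

The denominator is the squared norm of a Gaussian vector in dimension $e-k''$, with covariance $\|y_1\|^2I$ and mean of length $\|A^Ty_2\|\sim\|y_2\|\chi_e$. It increases stochastically with this length. It would have law $\chi^2_{e-k''}$ if the length had law $\|y_2\|\chi_{e-k''}$. Hence its reciprocal has mean at most $1/(e-k''-2)$. □

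**Lemma 4.4.** For all positive integers $K,m$, there is a random system with $Km\le n\le CKm$ which is $Cm^{3/2}K^{1/2}$-admissible with probability at least $1-Ce^{-cK}$, and against which every player wins within $Km/2$ moves with probability at most $\frac1{10}$.

**Proof.** *(i) Construction.* Let $k\triangleq C_0K$, where $C_0\ge8$ is a large integer. Put $\ell\triangleq40000m$ and $d\triangleq\ell k$. Let $V\subset\mathbb R^d$ be a uniformly random subspace of dimension $k$. Let $H\triangleq\tilde H\Pi_{V^\perp}$, where $\tilde H$ is an independent standard Gaussian $(d-2K)\times d$ matrix.

Take $Z=\mathbb R^K\times\mathbb R^d$, with points $(\xi,x)$. The $a_b$ are the coordinate vectors of $\mathbb R^K$. The $v_b$ are obtained by the Gram-Schmidt process from $r_b\triangleq\sqrt\ell\,\Pi_Ve_b$, $b\le K$. Set
$$E(\xi,x)\triangleq10^3\big(3\ell Hx,\ 2(\xi_b-\sqrt\ell\,x_b)_{b\le K}\big).$$

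*(ii) Admissibility.* The following hold with probability at least $1-Ce^{-cK}$.

- The rows of $\tilde H$ have norm at most $2\sqrt d$, by the chi-square tail bound.
- The Gram matrix $\Gamma$ of the $r_b$ satisfies $\|\Gamma-I\|\le10^{-3}$. Indeed, for a unit vector $x$ and $0<t<1$, $\Pr(|\ell\|\Pi_Vx\|^2-1|>t)\le2e^{-ct^2k}$ [Ver.1, Lemma 5.3.2]. Apply this on a $\frac14$-net of $9^K$ points.
- The pseudoinverse satisfies $\|(H^+)^Te_b\|^2\le2/k$ for all $b\le K$. Indeed, given $V$, this quantity has the law of $\|\Pi_{V^\perp}e_b\|^2/\chi^2_{k-2K+1}$ [Mui.1, Theorem 3.2.12].

The rows of $E$ then have norm at most $C\ell\sqrt d\le Cm^{3/2}K^{1/2}$, and $\|r_b-v_b\|\le2\cdot10^{-3}$. The vector $\bar z_b=(\Gamma e_b,r_b)$ satisfies (3.1b). Finally,
$$\xi_b-\langle v_b,x\rangle=(\xi_b-\sqrt\ell\,x_b)+\sqrt\ell\,\langle(H^+)^Te_b,Hx\rangle+\langle r_b-v_b,x\rangle.$$
The middle term has magnitude at most $\sqrt2\,\ell\|Hx\|_\infty$. This gives (3.1a).

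*(iii) A potential.* We no longer condition on the event in (ii). We may assume that the player is deterministic and stops after $\lfloor Km/2\rfloor$ moves. Say that $v_b$ is *exposed* when it is released, or $m$ moves after the release of $v_{b-1}$, whichever comes first. We regard $v_0$ as released and exposed at the start. Call $v_b$ *quick* if it is exposed by being released. A win requires at least $K/2$ quick vectors.

We build a subspace $S\subset\mathbb R^d$ by first inserting $e_1,\dots,e_K$. Thereafter we insert the $x$-part of every submitted $z$, every product with $H^T$ needed for an answer, and every exposed $v_b$. Then $\dim S\le d/4$.

When $b$ vectors have been exposed, let the columns of $M$ be an orthonormal basis of $V_b\triangleq V\cap\{v_1,\dots,v_b\}^\perp$, and put
$$\mathcal E\triangleq-\log\det(M^T\Pi_{S^\perp}M)\ge0.$$
Determinant potentials for matrix queries also appear in [Sim.1]. Initially $\mathcal E=0$. By the Schur complement formula, exposing $v_{b+1}$ lowers $\mathcal E$ by $-\log\|\Pi_{S^\perp}v_{b+1}\|^2\ge0$. For a quick vector this is at least $\frac1{400}$.

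Any other insertion, with component $g\ne0$ orthogonal to $S$, raises $\mathcal E$ by the logarithm in (4.2), where $\Pi$ projects onto $\Pi_{S^\perp}V_b$.

*(iv) The increases.* Fix $b<K$. Until $v_{b+1}$ is exposed, the moves coincide with those of a modified run in which all guesses at $v_{b+1}$ are declared wrong. The modified run is determined by $v_1,\dots,v_b$ and by products with $H$ and $H^T$.

Let $\mathcal H\triangleq\{e_1,v_1,\dots,e_b,v_b\}^\perp$, which has dimension $d'=d-2b$, and let $k'=k-b$. Condition on $v_1,\dots,v_b$ and on the restriction of $H$ to $\mathcal H^\perp$. By rotational invariance, $V_b$ is a uniform $k'$-dimensional subspace of $\mathcal H$. On $\mathcal H$, the map $H$ is an independent Gaussian matrix times the projection onto $\mathcal H\ominus V_b$.

Since $d-2K\le d'$, we can add rows to make this matrix square. The square matrix has a law invariant under left and right rotations, and its nonzero singular values are those of a Gaussian $d'\times(d'-k')$ matrix. It therefore has the law of a uniformly random isometry times an independent standard Gaussian $(d'-k')\times d'$ matrix $H'$. Thus we may write $H|_{\mathcal H}=OH'$ and $V_b=\ker H'$, with $O$ independent of $H'$.

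Condition on $O$ as well. Products with $H$ and $H^T$ become products with $H'$ and $H'^T$. After $v_b$ is exposed, we have $S\supset\mathcal H^\perp$. We may also condition on the restriction of $H'$ to $S\cap\mathcal H$, since this amounts to further adaptive products. Lemma 4.3 now shows that each insertion in the modified run raises $\mathcal E$, in conditional expectation, by at most
$$\frac{k}{3d/4-k-2}\le\frac2\ell.$$

Sum this bound over the moves of the modified run, from the exposure of $v_b$ until $m$ moves after its release. Whether a move lies in this range is determined before the move. The sum dominates the increases in the true run between the exposures of $v_b$ and $v_{b+1}$. The range contains at most $m$ moves plus the number spent on $v_b$. Adding over $b$, and counting the $K$ initial insertions, we obtain
$$\frac1{400}\cdot\frac K2\Pr(\text{win})\le\frac2\ell\Big(K+Km+\frac{Km}2\Big)\le\frac{5Km}\ell.$$
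Hence $\Pr(\text{win})\le\frac1{10}$. □

**Theorem 4.1.** There are absolute constants $L_0,c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and consider problems of arbitrary dimension which satisfy Assumption 2.1 with $L=L_0$ and have one state constraint and no end-point constraints.

(i) Every deterministic method making at most $c\,\varepsilon^{-9/4}\log^{-1/4}(1/\varepsilon)$ queries fails, on some such problem, to output an $\varepsilon$-stationary control.

(ii) Every randomized method making at most $c\,\varepsilon^{-15/7}$ queries fails, on some such problem, with probability at least $\frac34$.

The problems have the further properties in Lemma 3.1, and the method may be told $h$.

**Proof.** (i) Use Lemma 4.2 with $K=\lceil BR\rceil=O(m^{3/2})$. Then $nK=O(m^4\log m)$, so (3.2) holds for an $m$ of order $(\varepsilon\log(1/\varepsilon))^{-1/4}$.

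(ii) Use Lemma 4.4 with $K$ a large constant multiple of $m^3$, so that $K\ge BR$. Then $nK=O(m^7)$, so (3.2) holds for an $m$ of order $\varepsilon^{-1/7}$. For small $\varepsilon$ we have $Ce^{-cK}\le1/(40P)$.

In both cases $PKm/80$ is of order $m\varepsilon^{-2}$, and Proposition 3.1 applies. □

## 5. A Nearly Optimal Phase I - Phase II Method of Centers

We now show that the exponent $9/4$ is exact. From here on, constants depend only on $L$ and $q$.

Let $\Xi_u$ be the transition matrix of the linearized dynamics. For a state constraint,
$$\nabla\phi^j(u,t)(\tau)=1_{[0,t]}(\tau)\,h_u(x^u(\tau),u(\tau))^T\,\Xi_u(t,\tau)^T\nabla g^j(x^u(t)).\tag{5.1}$$
By Gronwall's inequality, $x^u$ and $\Xi_u$ are bounded, Lipschitz in $t$, and Lipschitz in $u\in L_2$, uniformly in the other arguments. Hence each $\phi^j$ is bounded and Lipschitz in $t$. Moreover, there is a $C_1\ge1$ such that, for $t\le t'$,

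$$\|\nabla\phi^j(u,t)-\nabla\phi^j(u',t)\|\le C_1\|u-u'\|,\tag{5.2a}$$

$$\|\nabla\phi^j(u,t)-1_{[0,t]}\nabla\phi^j(u,t')\|\le C_1(t'-t),\tag{5.2b}$$

$$\|\nabla\phi^j(u,t)-\nabla\phi^j(u,t')\|\le C_1\sqrt{t'-t}.\tag{5.2c}$$

The bound (5.2a) also holds for the cost and the end-point constraints.

Our algorithm keeps an approximation $M^j(t)$ to $\nabla\phi^j(u_i,t)$ and renews it only occasionally, in the manner of lazy Hessian methods [Doi.1].

**Algorithm 5.1.**

*Data:* $\varepsilon\in(0,\frac12]$, $K=\lceil\varepsilon^{-3/8}\rceil$, $k=\lceil\varepsilon^{-5/8}\rceil$.

*Step 0:* Set $i=0$ and $u_0=0$.

*Step 1:* If $K$ divides $i$, renew $M$ as follows. For the cost and the end-point constraints, use the exact gradients. For each state constraint, set $M^j(t)=1_{[0,t]}\nabla\phi^j(u_i,\lceil kt\rceil/k)$.

*Step 2:* With $X_i\triangleq\{s\in G-u_i\mid\|s\|\le\varepsilon\}$, find $s_i\in X_i$ such that
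$$\Theta(u_i,s_i)\le\min_{s\in X_i}\Theta(u_i,s)+\varepsilon^2/2.\tag{5.3}$$

*Step 3:* If $\Theta(u_i,s_i)\ge-\varepsilon^2/2$, output $u_i$. Otherwise set $u_{i+1}=u_i+s_i/(2C_1)$, increase $i$ by one, and return to Step 1. □

Step 2 rests on the next lemma. It extends the ball-simplex bound of [Kar.1] to an arbitrary convex subset of the ball and an arbitrarily large known part of the matrix. From [Kar.1] we take the variable step sizes and the idea of learning the matrix from rejected steps. The underlying iteration is the optimistic one of [Mal.1, Jia.1]. The new device is a penalty on the running maximum of the dual iterates.

**Lemma 5.1.** Let $X\ni0$ be a closed convex subset of the unit ball of a Hilbert space, and let $b\in\mathbb R^n$, $n\ge2$. Let $A=M+E$ be a bounded linear map into $\mathbb R^n$. Suppose that $X$, $b$ and $M$ are known, and that the rows of $E$ have norm at most a known $\rho\ge1$. Then $\max_i(b+Ax)_i$ can be minimized over $X$ to within $\frac14$, deterministically, using $O(\rho^{2/3}\log n)$ products with $A$ and $A^T$.

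**Proof.** Write $w=(x,p)$, with $x\in X$ and $p$ a probability vector. Put $\mathcal F(w)\triangleq(A^Tp,-b-Ax)$ and
$$D(w,w')\triangleq\|x-x'\|^2+\sum_ip_i\log\frac{p_i}{p_i'},\qquad d(w,w')^2\triangleq\|x-x'\|^2+\|\sqrt p-\sqrt{p'}\|^2.$$
Then $d^2\le D$. Let $\lambda\triangleq\rho^{2/3}$. Start with $x_0=0$, $p_0$ uniform, and $e_0=0$. Let $\bar p_k$ be the componentwise maximum of $p_0,\dots,p_k$.

We maintain a subspace $S$, initially $\{0\}$, on which $E$ is known. Write $E_\perp\triangleq E\Pi_{S^\perp}$ and $\mathcal B(x,p)\triangleq(E_\perp^Tp,-E_\perp x)$.

At step $k$, evaluate $\mathcal F(w_{k-1})$. The map $w\mapsto\mathcal F(w)-\mathcal B(w-w_{k-1})$ is then known. For $\eta\ge0$, let $w=w(\eta)$ satisfy, for all $w'$,

$$\begin{aligned}\big\langle\eta\mathcal F(w)-\eta\mathcal B(w-w_{k-1})+e_{k-1}&+(0,[\log(p/\bar p_{k-1})]_+),\ w-w'\big\rangle\\&\le D(w',w_{k-1})-D(w',w)-D(w,w_{k-1}).\end{aligned}\tag{5.4}$$

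This is the optimality condition of a strongly convex-concave saddle problem. Its solution exists, is unique, has $p>0$, and is continuous in $\eta$.

Take $\eta_k=1/(20\lambda)$ if this gives $\eta_k\,d(w(\eta_k),w_{k-1})\le1/(20\rho)$. Otherwise take a smaller $\eta_k$ which gives equality. Put $w_k\triangleq w(\eta_k)$ and $d_k\triangleq d(w_k,w_{k-1})$.

Now consider the unit vectors $v$ along $\Pi_{S^\perp}(x_k-x_{k-1})$ and along $E_\perp^T(p_k-p_{k-1})$, omitting zero vectors. If one of them has $\sum_ip_{k-1,i}(Ev)_i^2>\lambda^2$, add it to $S$ and repeat the step. Otherwise accept the step, and set $e_k\triangleq\eta_k\mathcal B(w_k-w_{k-1})$. Each attempt costs $O(1)$ products.

Consider an accepted step and any $w'$, and let $d'\triangleq d(w',w_k)$. Factor differences of probabilities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and use $\|Ev\|_\infty\le\rho$. For both test vectors this gives
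$$|\langle p_k-p_{k-1},Ev\rangle|\le d_k(2\lambda+\rho d_k),\qquad|\langle p_k-p',Ev\rangle|\le d'(2\lambda+2\rho d_k+\rho d').$$
Consequently,
$$|\langle e_k,w_k-w'\rangle|\le\eta_kd_kd'(4\lambda+3\rho d_k+\rho d')\le\tfrac14(d_k^2+d'^2).\tag{5.5}$$

We sum (5.4) over the accepted steps $k\le N$. By (5.5),
$$\sum_k\langle e_k-e_{k-1},w_k-w'\rangle=\langle e_N,w_N-w'\rangle+\sum_{k<N}\langle e_k,w_k-w_{k+1}\rangle\le\tfrac14D(w',w_N)+\tfrac12\sum_kd_k^2.$$
The logarithmic term in (5.4) equals $\log(\bar p_k/\bar p_{k-1})$. Its scalar product with $p_k$ is at least $\|\bar p_k\|_1-\|\bar p_{k-1}\|_1$. Its scalar products with $p'$ telescope to at most $\log n$. Since $D(w',w_0)\le1+\log n$, we conclude that

$$\sum_k\eta_k[\langle p',b+Ax_k\rangle-\langle p_k,b+Ax'\rangle]+\|\bar p_N\|_1+\tfrac12\sum_kd_k^2\le\Lambda\triangleq2+2\log n.\tag{5.6}$$

Stop as soon as $\sum\eta_k\ge4\Lambda$. By (5.6), the $\eta$-weighted average of the $x_k$ has the required accuracy.

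It remains to count the attempts. Taking $w'$ to be a saddle point in (5.6) shows that $\|\bar p_N\|_1\le\Lambda$ and $\sum d_k^2\le2\Lambda$ at all times. There are $O(\lambda\Lambda)$ steps of full length. By Hölder's inequality, the number $N'$ of shorter steps satisfies
$$N'(20\rho)^{-2/3}\le\Big(\sum\eta_k\Big)^{2/3}\Big(\sum d_k^2\Big)^{1/3}=O(\Lambda).$$
The vectors added to $S$ are orthonormal, so their number is at most
$$\lambda^{-2}\sum_i\bar p_{N,i}\sum_v(Ev)_i^2\le\Lambda\rho^2/\lambda^2.$$
All three counts are $O(\rho^{2/3}\log n)$. □

**Theorem 5.1.** Suppose that Assumption 2.1 holds. Then Algorithm 5.1 outputs an $\varepsilon$-stationary control after $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-9/4}\log(1/\varepsilon))$ queries. If $u_0$ is feasible, so is the output.

**Proof.** At termination, $\Theta(u_i,\cdot)\ge-\varepsilon^2$ on $X_i$. By convexity, $\Theta(u_i,s)\ge-\varepsilon\|s\|$ for the remaining $s\in G-u_i$. Hence $\theta(u_i)\ge-\varepsilon^2$.

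At any other iteration, convexity and (5.2a) give
$$\max\{f^0(u_{i+1})-f^0(u_i)-2\psi(u_i)_+,\ \psi(u_{i+1})-\psi(u_i)_+\}\le-\frac{\varepsilon^2}{8C_1}.$$
Thus $\psi$ falls by at least $\varepsilon^2/(8C_1)$ per iteration until the iterates become feasible. After that they stay feasible, and $f^0$ falls by the same amount. Both functions are bounded, so there are $O(\varepsilon^{-2})$ iterations.

Step 1 costs $O(\varepsilon^{-2}k/K)=O(\varepsilon^{-9/4})$ queries in all. By (5.2a,b),
$$\|\nabla\phi^j(u_i,t)-M^j(t)\|\le C_1(K\varepsilon+1/k)=O(\varepsilon^{5/8}).$$
By (5.2c) and the Lipschitz continuity of $\phi^j$ in $t$, restricting $t$ to a uniform grid of $O(\varepsilon^{-2})$ points changes $\Theta$ on $X_i$ by at most $\varepsilon^2/4$. Put $s=\varepsilon x$ and divide by $\varepsilon^2$. Lemma 5.1 then applies with $\rho=O(\varepsilon^{-3/8})$, and yields (5.3) in $O(\varepsilon^{-1/4}\log(1/\varepsilon))$ queries. Step 3 costs one query. □

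If all the constraints are end-point constraints, then $q+1$ queries determine $\Theta(u_i,\cdot)$, and the total is $O(\varepsilon^{-2})$.

## 6. A Special Case

The functions $g^1$ in (3.4) are smooth, but their third derivatives grow as $\varepsilon\to0$. We now show that this cannot be avoided. The result covers affine state constraints, and it requires no additional smoothness of the dynamics or the cost.

**Theorem 6.1.** Suppose that Assumption 2.1 holds and that $\nabla^2g^j$ is $L$-Lipschitz for every state constraint. Then, for $\varepsilon\le\frac12$, a deterministic method finds an $\varepsilon$-stationary control with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ queries.

**Proof.** Fix a state constraint, and let $N(x,u)\triangleq h_x^T\nabla g^j+\nabla^2g^j\,h$. This function is bounded and Lipschitz on $\{\|x\|\le L\}\times U$. By (5.1), for $\tau\le t\le t'$,
$$[\nabla\phi^j(u,t')-\nabla\phi^j(u,t)](\tau)=h_u(x^u(\tau),u(\tau))^T\int_t^{t'}\Xi_u(r,\tau)^TN(x^u(r),u(r))\,dr.$$
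Put $\Delta(t)\triangleq\nabla\phi^j(u,t)-\nabla\phi^j(u',t)$. Subtracting the same identity for $u'$, we obtain
$$\|\Delta(t)-1_{[0,t]}\Delta(t')\|\le C\int_t^{t'}\big(\|u-u'\|_{L_2}+\|u(r)-u'(r)\|\big)\,dr.\tag{6.1}$$
The integrand is known to the method, and its integral over $[0,1]$ is at most $2\|u-u'\|$. Divide $[0,1]$ into $k$ intervals carrying equal parts of this integral. Then $2k$ queries determine $\Delta(t)$ for all $t$, to within $2C\|u-u'\|/k$.

Let $J\triangleq\lceil\log_2(1/\varepsilon)\rceil$. We replace Step 1 of Algorithm 5.1 by the following rules.

- The cost and end-point gradients are computed at every iteration.
- If $2^J$ divides $i$, renew $M$ to accuracy $\varepsilon/16$ by (5.2b). This takes $O(1/\varepsilon)$ queries.
- Otherwise, let $2^l$ be the largest power of two dividing $i$. Since $\|u_i-u_{i-2^l}\|\le2^l\varepsilon$, we can approximate $\Delta$ for this pair to within $\varepsilon/(16J)$ using $O(2^lJ)$ queries. Add the result to the model stored at iteration $i-2^l$.

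Each model is a renewal plus at most $J$ corrections, so its error is at most $\varepsilon/8$. Minimizing the model of $\Theta$ over $X_i$ therefore gives (5.3) with no further gradient queries. Each of the $J$ values of $l$ costs $O(J)$ queries per iteration on average. The iteration count in Theorem 5.1 completes the proof. □

## 7. Conclusion

Under Assumption 2.1, one state constraint is polynomially more expensive than any fixed number of end-point constraints. No choice of barrier, parameters, inner solver or randomization removes this gap for a method that works through the queries of Definition 2.1. The deterministic exponent is exactly $9/4$. A uniform Lipschitz bound on the Hessians of the state constraint functions reduces the cost to $\varepsilon^{-2}$, up to logarithms.

We have not determined the randomized exponent, which lies between $15/7$ and $9/4$. Our lower bounds use dimensions that grow as $\varepsilon\to0$, and they do not apply to methods that inspect the costate or the Jacobians of the model directly. Our upper bounds count queries and not arithmetic operations.
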